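\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strong Limit Theorems for the Full Trajectory of Stochastic Gradient Descent in High-Dimensional Single-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online stochastic gradient descent (SGD) for a single-layer network in dimension $N$, at the critical step size $c_\delta/N$. Rangriz proved that, on bounded time intervals, the rescaled correlation with the teacher converges in law to an Ornstein--Uhlenbeck process. We couple the entire $N$-dimensional trajectory to an Ornstein--Uhlenbeck process whose coefficients have a rank-one spike along the teacher. In the basin of a stable fixed point, for sub-Gaussian noise and an activation of growth order exactly $d$, the error over $n\ge N$ steps is of order $(\log n)^{d-1/2}/\sqrt N$ in Euclidean norm and $(\log n)^{d}/\sqrt N$ for the rescaled correlation. No coupling does better, and the two approximations hold precisely when $\log n=o(N^{1/(2d-1)})$ and $\log n=o(N^{1/(2d)})$, respectively. During this period no iterate correlates with the teacher. Nevertheless, for every information exponent at least three and every nonzero spike, an extreme eigenvector of the empirical covariance of the iterates does so after order $N^2$ steps. We determine the exact threshold and the limiting overlap.
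\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) goes back to Robbins and Monro \cite{RM}, and a standard way to analyze it is to replace it by a diffusion. Any such replacement raises three questions: how much of the trajectory the diffusion describes, how accurately, and for how long.

In fixed dimension, SGD near a minimum behaves like an Ornstein--Uhlenbeck (OU) process as the step size vanishes, e.g., \cite{BMP,MHB}. Keslin and Wu \cite{KW} recently made this pathwise for strongly convex objectives and bounded time intervals, using couplings of Koml\'os--Major--Tusn\'ady type \cite{KMT}.

When the dimension $N$ grows and the step size is of order $1/N$, the accumulated noise has norm of order one, and the known limit theorems concern statistics of the iterates. Deterministic limits originate with Saad and Solla \cite{SS}, and the empirical law of the coordinates was studied in \cite{WL}. Ben Arous, Gheissari and Jagannath \cite{BGJ24} obtained ballistic and diffusive limits for finitely many summary statistics. Collins-Woodfin, Paquette, Paquette and Seroussi \cite{CPPS} compared SGD with an $N$-dimensional diffusion, homogenized SGD, for multi-index models with general covariance. Their comparison is for functions of quadratic statistics. Its error is $N^{-\varepsilon}$ for any $\varepsilon<1/2$, and it holds for $O(N)$ steps, or $cN\log N$ steps in the Lipschitz case.

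In single-index models, the difficulty of learning is measured by the information exponent $k$. For $k\ge3$, spherical SGD with a tuned step size uses about $N^{k-1}$ samples \cite{BGJ21}; see \cite{BS26} for related polynomial lower bounds without projection. For $k\ge2$ and step size $c_\delta/N$, the correlation with the teacher stays of order $N^{-1/2}$ during $O(N)$ steps, which is below the resolution of \cite{CPPS}. The work closest to ours is that of Rangriz \cite{Ran}, who identified the limit on this scale: the rescaled correlation converges in law to an OU process, which is mean-reverting at a fixed point of the radius when $k\ge3$. That theorem concerns two statistics, covers $O(N)$ steps and gives no rate.

In this paper we answer the three questions for the model of \cite{Ran}. We couple the full trajectory to an explicit OU process in $\R^N$, bound the error, and show that the bound is optimal. In the stable case the approximation lasts for a stretched exponential number of steps. The exponent is determined by the growth of the activation, and not by $k$. The main step is a coupling of the $N-1$ coordinates orthogonal to the teacher. It uses one rotation of the time axis for all coordinates at once, so the error per coordinate does not deteriorate with their number.

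The approximation also reveals a new phase transition. For $k\ge3$ the drift of the OU process is isotropic, but its noise has a spike along the teacher. We show that after order $N^2$ steps this spike produces a Baik--Ben Arous--P\'ech\'e transition \cite{BBP} in the empirical covariance of the iterates. The idea that time averages can find a direction that the iterates miss appears in the work of Wei, Damian and Lee \cite{WDL}, who obtain sample complexity $N^{k/2}$ for averaged Langevin dynamics. Here the signal is carried by the covariance of the gradient noise, and the power of $N$ does not depend on $k$. Principal components of isotropic OU trajectories were studied in \cite{AS}.

\section{Setting and Assumptions}

Fix a unit vector $x^*\in\R^N$ and an activation $f:\R\to\R$. The student receives i.i.d.\ samples
\[
y_j=f(\ip{\mathbf a_j}{x^*})+\epsilon_j,\qquad \mathbf a_j\sim\mathcal N(0,I_N).
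\]
The noise $\epsilon_j$ is independent of $\mathbf a_j$, has mean zero and variance $C_\epsilon\ge0$, and satisfies $\E|\epsilon|^p<\infty$ for some $p>4$. Online SGD for the quadratic loss is
\[
X_{j+1}=X_j-\delta\,\nabla_x\big(y_j-f(\ip{\mathbf a_j}{x})\big)^2\Big|_{x=X_j},\qquad \delta=\frac{c_\delta}{N},\qquad X_0\sim\mathcal N\Big(0,\frac{\sigma^2}{N}I_N\Big),
\]
where $c_\delta,\sigma>0$ are fixed. Step $j$ corresponds to time $t_j=j\delta$. Let $P$ be the orthogonal projection onto $x^*$, and write $P^\perp=I-P$ and $x^\perp=P^\perp x$. The \emph{correlation}, the \emph{rescaled correlation} and the \emph{radius} are
\[
m_j=\ip{X_j}{x^*},\qquad \tilde m_j=\sqrt N\,m_j,\qquad r_j=\|X_j^\perp\|.
\]
Throughout, $a$ and $b$ are independent standard Gaussian variables, and $(h_k)$ are the normalized Hermite polynomials.

\begin{definition}[\cite{BGJ21}]
The \emph{information exponent} of a nonconstant $f$ is the least $k\ge1$ with $\E[f(a)h_k(a)]\ne0$.
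\end{definition}

\begin{assumption}\label{ass}
The activation $f$ is nonconstant and differentiable, and
\begin{enumerate}
\item[(A1)] $f'$ is locally absolutely continuous, $f''$ has at most polynomial growth, and $|f'(s)|\le C(1+|s|)^{d-1}$ for a real number $d\ge1$;
\item[(A2)] the information exponent of $f$ is at least two.
\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force from now on. These are the hypotheses of \cite{Ran}, with the growth order $d$ named, and with almost-everywhere differentiability of $f'$ understood in the sense required for Gaussian integration by parts.

For $r>0$, set $s=rb$ and define
\begin{align*}
\gamma(r)&=\E\big[f'(s)^2+(f(s)-f(a))f''(s)\big], &
\theta(r)&=\E\big[a^2\big(f'(s)^2+(f(s)-f(a))f''(s)\big)\big],\\
\mathsf n(r)&=\E\big[f'(s)^2\big((f(s)-f(a))^2+C_\epsilon\big)\big], &
\mathsf v(r)&=\E\big[a^2f'(s)^2\big((f(s)-f(a))^2+C_\epsilon\big)\big].
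\end{align*}
These functions are smooth, and $\mathsf n,\mathsf v>0$. If the information exponent is at least three, then $\theta=\gamma$. The main theorem of \cite{Ran} states that $(\tilde m,r^2)$ converges in law, on bounded time intervals, to the solution $(Z,q)$ of
\begin{align}
\dd Z_t&=-2\theta(r(t))Z_t\,\dd t+2\sqrt{c_\delta\mathsf v(r(t))}\,\dd W^*_t, & Z_0&\sim\mathcal N(0,\sigma^2),\label{Z}\\
\dot q&=F(q):=-4q\,\gamma(\sqrt q)+4c_\delta\,\mathsf n(\sqrt q), & q(0)&=\sigma^2,\label{ode}
\end{align}
where $r(t)=\sqrt{q(t)}$ and $W^*$ is a standard Brownian motion.

\begin{definition}
A finite horizon $T$ is \emph{admissible} if \eqref{ode} has a positive solution on $[0,T]$. The horizon $T=\infty$ is admissible if $q(t)\to q_*=r_*^2>0$ with $F'(q_*)<0$ and $\theta(r_*)>0$. We call this the \emph{stable case}.
\end{definition}

At a positive fixed point, $\gamma(r_*)=c_\delta\mathsf n(r_*)/q_*>0$. As observed in \cite{Ran}, the condition $\theta(r_*)>0$ is therefore automatic when the information exponent is at least three.

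\section{Main Results}

Let $W$ be a standard Brownian motion in $\R^N$, independent of $X_0$. We compare SGD with the OU process
\begin{equation}\label{Y}
\dd Y_t=-2\big(\theta(r(t))P+\gamma(r(t))P^\perp\big)Y_t\,\dd t+2\sqrt\delta\,\Big(\sqrt{\mathsf v(r(t))}\,P+\sqrt{\mathsf n(r(t))}\,P^\perp\Big)\dd W_t,\qquad Y_0=X_0.
\end{equation}
Its rescaled correlation $Z_t=\sqrt N\ip{Y_t}{x^*}$ solves \eqref{Z} for every $N$.

\subsection{Strong approximation of the trajectory}

\begin{theorem}\label{main}
Let $T\le\infty$ be admissible. There are constants $c_0,C>0$ with the following property. Let $n\le T/\delta$ be a positive integer, let $L\ge\log(nN)$ and $B\ge N^{1/p}$, and suppose that $N\ge2$ and
\[
\eta:=\frac{B\,L^{d-1/2}}{\sqrt N}\le c_0.
\]
Then SGD and $Y$ can be coupled so that, with probability at least $1-e^{-L}-n\Pp(|\epsilon|>B)$,
\begin{equation}\label{bounds}
\max_{j\le n}\|X_j-Y_{t_j}\|\le C\eta,\qquad
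\max_{j\le n}|\tilde m_j-Z_{t_j}|\le C\eta\sqrt L,\qquad
\max_{j\le n}\big(|m_j|+|r_j^2-q(t_j)|\big)\le C\eta.
\end{equation}
If $\epsilon$ is sub-Gaussian, the same holds with $B=1$ and with probability at least $1-e^{-L}$.
\end{theorem}

\begin{remark}
For $T<\infty$, take $L=\log(nN)$ and $B=N^{1/p}$. Then $n\Pp(|\epsilon|>B)\to0$, and we recover the main theorem of \cite{Ran} with the rate $N^{1/p-1/2}(\log N)^d$. In the stable case, $p$ moments of the noise give vanishing errors for $n\le N^{p/2-\varepsilon}$, for any $\varepsilon>0$. Longer horizons require lighter tails, since one label of size $\sqrt N$ typically moves the iterate by a distance of order one.
\end{remark}

\subsection{Optimal rates and lifetime}

We say that \emph{the order $d$ is attained} in either of the following situations:
\begin{enumerate}
\item[(G1)] $|f'(s)|\ge c|s|^{d-1}$ for some $c>0$ and all large positive $s$, or all large negative $s$;
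\item[(G2)] $d=1$ and the noise is Gaussian with $C_\epsilon>0$.
\end{enumerate}
Every polynomial of degree $d$ satisfies (G1).

\begin{theorem}\label{lower}
Consider the stable case with sub-Gaussian noise, and suppose that the order $d$ is attained. There are $c,c_1>0$ such that, if $N\le n\le\exp(c_1N^{1/(2d-1)})$, then under every coupling of SGD and $Y$, with probability tending to one,
\[
\max_{j\le n}\|X_j-Y_{t_j}\|\ge c\,\frac{(\log n)^{d-1/2}}{\sqrt N},\qquad
\max_{j\le n}|\tilde m_j-Z_{t_j}|\ge c\,\frac{(\log n)^{d}}{\sqrt N}.
\]
\end{theorem}

Thus both coupling bounds in \eqref{bounds} are sharp up to constants.

\begin{corollary}\label{life}
Consider the stable case with sub-Gaussian noise.
\begin{enumerate}
\item[(i)] If $\log n=o(N^{1/(2d-1)})$, there are couplings with $\max_{j\le n}\|X_j-Y_{t_j}\|\to0$ in probability. If $\log n=o(N^{1/(2d)})$, there are couplings with $\max_{j\le n}|\tilde m_j-Z_{t_j}|\to0$ in probability. When the order $d$ is attained, each condition is also necessary.
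\item[(ii)] For small fixed $\varepsilon>0$, let $\tau$ be the first $j$ with $|m_j|+|r_j^2-q(t_j)|>\varepsilon$. With probability tending to one, $\log\tau\ge c_\varepsilon N^{1/(2d-1)}$. When the order $d$ is attained, also $\log\tau\le CN^{1/(2d-1)}$.
\item[(iii)] There is $c_2>0$ such that, if $j_N/N\to\infty$ and $\log j_N\le c_2N^{1/(2d-1)}$, then $(\tilde m_{j_N+\lfloor t/\delta\rfloor})_{t\ge0}$ converges in law, on bounded intervals, to the stationary solution of \eqref{Z} with $r(t)\equiv r_*$.
\end{enumerate}
\end{corollary}

\subsection{Spectral transition}

Suppose that the information exponent is at least three and that $\sigma=r_*$. Then the drift in \eqref{Y} is isotropic, and the noise covariance is proportional to $I+\beta P$, where
\[
\beta=\frac{\mathsf v(r_*)}{\mathsf n(r_*)}-1=\frac{\E[f'(r_*b)^2]\;\E[(a^2-1)f(a)^2]}{\mathsf n(r_*)}>-1.
\]
So the spike is nonzero exactly when the second Hermite coefficient of $f^2$ is nonzero. For $\alpha>0$, the function
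\[
\Upsilon(G)=\frac1G+\Big(1-\frac{2G}{\alpha}\Big)^{-1/2},\qquad G\in(-\infty,\alpha/2)\setminus\{0\},
\]
has exactly two critical points $G_-<0<G_+$. Put $\lambda_\pm=\Upsilon(G_\pm)$.

\begin{theorem}\label{bbp}
Suppose that the information exponent is at least three, the noise is sub-Gaussian, $\sigma^2=q_*$ with $F(q_*)=0>F'(q_*)$, and $\beta\ne0$. Fix $\alpha>0$ and let
\[
n\sim\frac{\alpha N^2}{2c_\delta\gamma(r_*)},\qquad M=\frac{N}{nq_*}\sum_{j<n}X_jX_j^T.
\]
Let $\hat\lambda$ be the largest eigenvalue of $M$ if $\beta>0$ and the smallest if $\beta<0$, and let $\hat x$ be a corresponding unit eigenvector. The following limits hold in probability.
\begin{enumerate}
\item[(i)] The empirical spectral distribution of $M$ converges to a law whose support has endpoints $\lambda_\pm$ and whose Cauchy transform has inverse $\Upsilon$.
\item[(ii)] If $\alpha^2\beta^4\le1+2\beta$, then $\hat\lambda\to\lambda_{\operatorname{sgn}\beta}$ and $\ip{\hat x}{x^*}^2\to0$.
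\item[(iii)] If $\alpha^2\beta^4>1+2\beta$, then
\[
\hat\lambda\to\frac{1+\beta}{\alpha}\Big(\frac1\beta+\frac{\sqrt{1+\alpha^2\beta^2}}{|\beta|}\Big),\qquad
\ip{\hat x}{x^*}^2\to1-\frac{1+\beta}{|\beta|\sqrt{1+\alpha^2\beta^2}}>0.
\]
\end{enumerate}
\end{theorem}

The limiting overlap tends to one as $\alpha\to\infty$, although $\max_{j\le n}|m_j|\to0$ by Theorem \ref{main}.

\subsection{Examples}

As in \cite{Ran}, write $F=4\mathsf n\,(c_\delta-\Psi)$ with $\Psi(q)=q\gamma(\sqrt q)/\mathsf n(\sqrt q)$. A fixed point with $F'(q_*)<0$ is a solution of $\Psi(q_*)=c_\delta$ with $\Psi'(q_*)>0$.

\emph{Hermite activations.} Let $f=h_k$ with $k\ge3$, so that $d=k$. Then $\Psi$ is rational, and positive for large $q$. For odd $k$ we have $\Psi(0)=0$, and for even $k$ we have $\gamma(0)=-kh_k(0)^2<0$. Hence $\Psi$ has a largest zero in $[0,\infty)$, and $\Psi'>0$ just to the right of it. A stable fixed point therefore exists for every small $c_\delta$. Started there, SGD stays near it for $\exp(\Theta(N^{1/(2k-1)}))$ steps. Since $\E[(a^2-1)h_k(a)^2]=2k$, we have $\beta>0$, and the top eigenvector of $M$ begins to correlate with $x^*$ at
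\[
n\sim\frac{\sqrt{1+2\beta}}{2c_\delta\gamma(r_*)\beta^2}\,N^2.
\]

\emph{A Lipschitz activation.} Let $f(s)=\tanh s-s\,\E[\tanh'(a)]$. Its information exponent is at least three, (G1) holds with $d=1$, and $\Psi(0)=0<\Psi'(0)$. For small $c_\delta$ there is again a stable fixed point, and SGD stays near it for $e^{\Theta(N)}$ steps.

\emph{Phase retrieval.} Let $f(s)=s^2$. By \cite{Ran}, when $C_\epsilon>4$ there is an interval of values of $c_\delta$ for which the stable radius is mean-reverting. In its basin, with sub-Gaussian noise, the rescaled correlation can be approximated pathwise exactly when $\log n=o(N^{1/4})$, and the trajectory exactly when $\log n=o(N^{1/3})$.

\section{Discussion}

The OU limit of \cite{Ran} is one coordinate of a Gaussian approximation to the whole trajectory. In the stable case with sub-Gaussian noise, this approximation outlasts every polynomial time scale. At the critical step size, therefore, no polynomial number of samples makes an iterate correlate with the teacher. The accuracy and the lifetime are limited by single atypical samples, which explains why they depend on the growth of $f$.

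The spike in \eqref{Y} affects one direction out of $N$. It is invisible in the ballistic limit, and it is absent from the diffusion coefficient of homogenized SGD \cite{CPPS}, which is isotropic for isotropic data. Theorem \ref{bbp} shows that it has a macroscopic effect after order $N^2$ steps. This is a statement about what the trajectory contains. It is not an optimal estimator, since spectral methods applied directly to the data can succeed with $O(N)$ samples \cite{LL,MM}.

Our proofs use isotropic Gaussian features and a single neuron. When the fixed point is repelling, which can happen at information exponent two, Theorem \ref{main} covers only bounded time intervals.

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Constants $c,C$ may depend on $f,d,p,c_\delta,\sigma,T$ and the law of $\epsilon$. Set
\[
H=BL^{d-1/2}=\eta\sqrt N,\qquad\text{so that}\qquad\sqrt L\le H\le c_0\sqrt N.
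\]
A bound holds \emph{with overwhelming probability} (w.o.p.) if, for each $A>0$, its constants and $c_0$ can be chosen so that it fails with probability at most $e^{-AL}$. This property is preserved by union bounds over $e^{O(L)}$ indices. We write $\|\cdot\|_l$ for the $L^l$ norm of a random variable or vector.

In the sub-Gaussian version of the theorem we leave the noise unchanged. Otherwise we replace $\epsilon_j$ by $\epsilon_j\mathbf 1_{|\epsilon_j|\le B}$, which alters the first $n$ steps with probability at most $n\Pp(|\epsilon|>B)$. Since $B^{2-p}\le N^{-1/2}$ in that case, we may assume in both cases that
\[
\|\epsilon\|_p\le C,\qquad\|\epsilon\|_l\le CB\sqrt l\quad(l\ge2),\qquad|\E\epsilon|+|\E\epsilon^2-C_\epsilon|\le CN^{-1/2}.
\]

Let $\omega_j=(a_j,b_j,\epsilon_j)$ be i.i.d.\ copies of $(a,b,\epsilon)$. Independently, let $w_j$ be i.i.d.\ standard Gaussian vectors in the orthogonal complement of $x^*$. Put $\mathcal F_j=\sigma(X_0,\omega_i,w_i:i<j)$ and $\vartheta_j=X_j^\perp/r_j$. Given $\mathcal F_j$, the vector
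\[
\mathbf a_j=a_jx^*+w_j+(b_j-\ip{w_j}{\vartheta_j})\vartheta_j
\]
is standard Gaussian, so we may use it as the feature vector. Define
\[
g(m,r;\omega)=2f'(ma+rb)\big(f(ma+rb)-f(a)-\epsilon\big),\qquad g_j=g(m_j,r_j;\omega_j),\qquad\bar g_j=g(0,r(t_j);\omega_j),
\]
with $r(t)=r(T)$ for $t>T$. Then $X_{j+1}=X_j-\delta g_j\mathbf a_j$, and hence
\begin{gather}
m_{j+1}=m_j-\delta g_ja_j,\qquad r_{j+1}^2=r_j^2-2\delta r_jg_jb_j+\delta^2g_j^2(b_j^2+\chi_j),\label{chain}\\
X_{j+1}^\perp=(1-\zeta_j)X_j^\perp-\delta g_jw_j,\qquad\zeta_j=\delta g_j(b_j-\ip{w_j}{\vartheta_j})/r_j.\label{perp}
\end{gather}
Here $\chi_j=\|w_j\|^2-\ip{w_j}{\vartheta_j}^2$ has law $\chi^2_{N-2}$ and is independent of $(\mathcal F_j,\omega_j)$. A two-dimensional chain like \eqref{chain} was used for phase retrieval in \cite{TV}.

Let $(m,r)$ and $(m',r')$ range over a compact subset of $\R\times(0,\infty)$, and put $R=1+|a|+|b|$. By (A1), $|g|\le CR^{d-1}(R^d+|\epsilon|)$, and $g$ is Lipschitz in $(m,r)$ with constant $CR^C(1+|\epsilon|)$. Thus, for $l\ge2$,
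\begin{equation}\label{moments}
\|g\|_l\le CBl^{d-1/2},\qquad\|Rg\|_p\le C,\qquad\big\|R\,(g(m,r)-g(m',r'))\big\|_p\le C(|m-m'|+|r-r'|).
\end{equation}
We also have
\begin{equation}\label{means}
\begin{aligned}
\E[ga]&=2\theta(r)m+O(m^2+|m|N^{-1/2}), & \E[gb]&=2r\gamma(r)+O(|m|+N^{-1/2}),\\
\E[g^2]&=4\mathsf n(r)+O(|m|+N^{-1/2}), & \E[g^2a^2]&=4\mathsf v(r)+O(|m|+N^{-1/2}).
\end{aligned}
\end{equation}
Indeed, these expectations are smooth in $(m,r)$, because the joint Gaussian density of $(a,ma+rb)$ is. At $m=0$ the first vanishes by (A2), and its $m$-derivative is found by differentiating under the expectation. The second is computed at $m=0$ by integration by parts in $b$. The terms $N^{-1/2}$ account for the truncation of the noise.

\begin{lemma}\label{bern}
Fix $\varsigma\ge1$. Let $u\ge2$, and let $(D_i)$ be an adapted sequence of at most $e^u$ random vectors in a Euclidean space. Suppose that, conditionally on the past, $\|D_i\|_{p/2}\le\kappa$ and $\|D_i\|_l\le Kl^\varsigma$ for $2\le l\le8u$. Let $D_i^\circ$ be $D_i$ minus its conditional mean. For deterministic real weights $(c_i)$, with probability at least $1-3e^{-u}$,
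\[
\Big\|\sum_ic_iD_i^\circ\Big\|\le C\Big(\kappa\Big(u\sum_ic_i^2\Big)^{1/2}+Ku^\varsigma\max_i|c_i|\Big),
\]
where $C$ depends only on $p$ and $\varsigma$.
\end{lemma}

\begin{proof}
All expectations and norms are conditional on the past. Let $D_i'$ be the centered version of $D_i\mathbf 1\{\|D_i\|\le eK(8u)^\varsigma\}$. By Markov's inequality the truncation changes $D_i$ with probability at most $e^{-8u}$. By Cauchy--Schwarz it changes the mean by at most $CKe^{-4u}$. So it suffices to bound $\sum c_iD_i'$.

We have $\|D_i'\|_l\le CKu^{\varsigma-1}l$ for all $l\ge2$, by hypothesis if $l\le8u$ and by truncation otherwise. H\"older's inequality gives, for integers $l\ge2$,
\begin{equation}\label{berncond}
\E\|D_i'\|^l\le\|D_i'\|_{p/2}^2\,\|D_i'\|_{(l-2)p/(p-4)}^{l-2}\le2\kappa^2\,l!\,\Gamma^{l-2},\qquad\Gamma=CKu^{\varsigma-1}.
\end{equation}
Pinelis \cite[Theorem 3.3]{Pin} proved that Hilbert-valued martingale differences whose $l$-th conditional moments sum to at most $\frac12l!\,V\Gamma_0^{l-2}$, for all $l\ge2$, have a sum of norm at least $x$ with probability at most $2\exp(-x^2/(2V+2\Gamma_0x))$. We apply this with $V=4\kappa^2\sum c_i^2$ and $\Gamma_0=\Gamma\max|c_i|$.
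\end{proof}

Let $\rho_j^\parallel$, $\rho_j^\perp$ and $\rho_j^{\rm rad}$ be the exponentials of the integrals over $[t_j,t_{j+1}]$ of $-2\theta(r(t))$, $-2\gamma(r(t))$ and $F'(q(t))$. For each of these three sequences, admissibility implies that the weights $\Pi_{ij}=\prod_{i<l<j}\rho_l$ satisfy
\begin{equation}\label{damp}
0<\Pi_{ij}\le Ce^{-c(j-i)/N},\qquad|\Pi_{ij}-\Pi_{i-1,j}|\le C\delta\,\Pi_{ij}\qquad(i<j\le n).
\end{equation}
We call $\sum_{i<j}\Pi_{ij}D_i$ the \emph{damped sums} of $(D_i)$. By \eqref{moments} and Lemma \ref{bern}, with $u$ a large multiple of $L$, the damped sums of $(D_i^\circ)$ are w.o.p.\ at most
\begin{equation}\label{dampbound}
C\big(\kappa\sqrt{NL}+H\sqrt L\big)\qquad\text{or}\qquad C\big(\kappa\sqrt{NL}+H^2\big).
\end{equation}
The first bound applies when $D_i$ is $g_i$ or $g_i-\bar g_i$, times a Gaussian variable of bounded variance, times a bounded $\mathcal F_i$-measurable factor; there $K=CB$ and $\varsigma=d$. The second applies when $D_i$ is $(g_i-\bar g_i)^2$ or $\delta g_i^2(b_i^2+\chi_i)$; there $K=CB^2$ and $\varsigma=2d-1$, since $\|\delta\chi_i\|_l\le C$ for $l\le CN$. The same bounds hold with the weights $\Pi_{ij}^2$. When the moment conditions hold only on an $\mathcal F_i$-measurable event, we multiply $D_i$ by its indicator.

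Write $\Delta_j=|m_j|+|r_j^2-q(t_j)|$.

\begin{lemma}\label{confine}
There is $\varepsilon_0>0$ such that, from any initial point with $\Delta_0\le\varepsilon_0$, w.o.p.
\[
\Delta_j\le C(e^{-ct_j}\Delta_0+\eta)\qquad\text{for all }j\le n.
\]
If $\Delta_0=O(\eta)$, then also $\max_{j\le n}|m_j|\le C(|m_0|+\sqrt{L/N})$ w.o.p.
\end{lemma}

\begin{proof}
Let $\tau_1$ be the first $j$ with $\Delta_j>\varepsilon_1$, where $\varepsilon_1\le\frac12\inf_{t\le T}q(t)$ will be chosen small. Put $Q_j=r_j^2-q(t_j)$. For $j<\tau_1$, \eqref{chain} and \eqref{means} give
\begin{align}
m_{j+1}&=\rho_j^\parallel m_j+\delta\xi_j+O\big(\delta|m_j|(\Delta_j+N^{-1/2})\big),\label{mrec}\\
Q_{j+1}&=\rho_j^{\rm rad}Q_j+\delta\xi_j^{\rm rad}+O\big(\delta(|m_j|+\Delta_j^2+N^{-1/2})\big),\notag
\end{align}
where $\xi_j$ and $\xi_j^{\rm rad}$ are the conditionally centered versions of $-g_ja_j$ and $-2r_jg_jb_j+\delta g_j^2(b_j^2+\chi_j)$. By \eqref{dampbound} with $\kappa=C$, up to time $\tau_1\wedge n$ the damped sums of $\delta\xi_j$ are w.o.p.\ $O(\sqrt{L/N})$, and those of $\delta\xi_j^{\rm rad}$ are $O(\eta)$.

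Solve both recursions and substitute the bound for $m$ into the bound for $Q$. After decreasing $c$, we obtain for $j\le\tau_1\wedge n$
\[
\Delta_j\le C\big(e^{-ct_j}\Delta_0+\eta\big)+C\delta\sum_{i<j}e^{-c(t_j-t_i)}\Delta_i^2,
\]
with $c,C$ independent of $\varepsilon_1$. Here $\Delta_i^2\le\varepsilon_1\Delta_i$. If $4C\varepsilon_1\le c$, induction on $j$ gives $\Delta_j\le2C(e^{-ct_j/2}\Delta_0+\eta)$ for $j\le\tau_1\wedge n$. For small $\varepsilon_0$ and $c_0$ this is less than $\varepsilon_1$, so $\tau_1>n$.

If $\Delta_0=O(\eta)$, then \eqref{mrec} gives $\max|m_j|\le C(|m_0|+\sqrt{L/N})+C\eta\max|m_j|$. The last term is absorbed when $c_0$ is small.
\end{proof}

The next lemma is the coupling of the orthogonal coordinates. Its dyadic structure follows \cite{KMT} and the Haar construction of Brownian motion. Divide the steps into consecutive \emph{blocks} of length $2^J\in[N,2N)$, and let $\sigma_j^\perp=(\E\bar g_j^2)^{1/2}$. By \eqref{means}, $c\le\sigma_j^\perp\le C$.

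\begin{lemma}\label{haar}
There are i.i.d.\ standard Gaussian vectors $w_j'$ in the orthogonal complement of $x^*$, independent of $X_0$ and $(\omega_j)$, with the following properties. The vectors $w'_j$ of a block are functions of the pairs $(\omega_j,w_j)$ of that block. Given $(\omega_j)$ and all earlier blocks, each partial sum
\[
\sum_i(\bar g_iw_i-\sigma_i^\perp w_i'),
\]
taken from the start of a block to a step $j$ in it, is a centered isotropic Gaussian vector. Its variance per coordinate is w.o.p.\ at most $CH^2$, for all $j\le n$.
\end{lemma}

\begin{proof}
Label one block $\{1,\dots,2^J\}$. For a subset $I$, put $\mu(I)=\sum_{i\in I}\bar g_i^2$ and $\bar\mu(I)=\E\mu(I)\asymp|I|$. Choose $l_0$ with $KH^2\le2^{l_0}<2KH^2$, where $K\ge1$ is a constant fixed below. For small $c_0$ we have $l_0<J$.

Fix $j$, and let $I_l$ be the dyadic interval of length $2^l$ that contains $j$, with halves $I_l^-$ and $I_l^+$. Let $\Xi$ be the vector with entries
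\[
2^{-l/2}(\mu-\bar\mu)(I),\qquad l_0<l\le J,\quad I\in\big\{I_l^-,\ I_l^+,\ I_l^-\cap[1,j],\ I_l^+\cap[1,j]\big\}.
\]
Take a unit vector $v$ of the same dimension, and let $v_l$ be the norm of its four entries at level $l$. Then $\ip v\Xi=\sum_ic_i(\bar g_i^2-\E\bar g_i^2)$ with $|c_i|\le2\sum_lv_l2^{-l/2}\mathbf 1_{I_l}(i)$. Therefore
\[
\sum_ic_i^2\le4\sum_{l,l'}v_lv_{l'}2^{-|l-l'|/2}\le C,\qquad\max_i|c_i|\le C2^{-l_0/2}\le C/H.
\]
Lemma \ref{bern} gives $|\ip v\Xi|\le C(\sqrt L+H)$ w.o.p. There is a $\frac12$-net of unit vectors $v$ with at most $5^{4J}\le e^{CL}$ points. So w.o.p.\ $\|\Xi\|\le C_1H$, where $C_1$ does not depend on $K$. In particular $|(\mu-\bar\mu)(I_l^\pm)|\le C_1K^{-1/2}2^l$. We fix $K$ so large that this implies $\frac12\le\mu(I_l^\pm)/\bar\mu(I_l^\pm)\le2$.

Now consider the following vectors in $\R^{2^J}$, where $I$ runs over the dyadic intervals longer than $2^{l_0}$:
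\[
e_0(i)=\frac{\bar g_i}{\sqrt{\mu(I_J)}},\qquad
e_I(i)=\bar g_i\sqrt{\frac{\mu(I^-)\mu(I^+)}{\mu(I)}}\Big(\frac{\mathbf 1_{I^-}(i)}{\mu(I^-)}-\frac{\mathbf 1_{I^+}(i)}{\mu(I^+)}\Big),\qquad
\phi_j(i)=\bar g_i\mathbf 1_{i\le j}.
\]
Define $\bar e_0,\bar e_I,\bar\phi_j$ in the same way, with $\sigma_i^\perp$ and $\bar\mu$ in place of $\bar g_i$ and $\mu$. The families $(e_0,e_I)$ and $(\bar e_0,\bar e_I)$ are orthonormal. Let $O$ be an orthogonal matrix, measurable in the $\omega_i$ of the block, that maps the first family to the second. If a denominator vanishes, take $O$ to be the identity.

The coefficient $\ip{\phi_j}{e_I}$ is zero unless $I=I_l$ for some $l$. In that case it is a function of the four masses of level $l$, homogeneous of degree $1/2$. Its gradient is $O(2^{-l/2})$ on the segment joining the $\mu$-masses to the $\bar\mu$-masses, since both halves have mass of order $2^l$ there. The same is true of $\ip{\phi_j}{e_0}$ with $l=J$. So the coefficient vectors of $\phi_j$ and $\bar\phi_j$ differ by at most $C\|\Xi\|$.

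The first family spans the vectors $(\bar g_ih(i))_i$ with $h$ constant on dyadic intervals of length $2^{l_0}$. Hence $\phi_j$ is within $\sqrt{\mu(I_{l_0})}\le CH$ of that span, and likewise for $\bar\phi_j$. Altogether, $\|O\phi_j-\bar\phi_j\|\le CH$ w.o.p.

Set $w_i'=\sum_lO_{il}w_l$ in each block. Given $X_0$ and $(\omega_j)$, these vectors are i.i.d.\ standard Gaussian, and
\[
\sum_{i\le j}(\bar g_iw_i-\sigma_i^\perp w_i')=\sum_i(O\phi_j-\bar\phi_j)(i)\,w_i'.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Gaussian concentration gives $\Delta_0\le C\sqrt{L/N}$ w.o.p. By Lemma \ref{confine}, w.o.p.\ $\Delta_j\le C\eta$ for all $j\le n$, which is the third bound in \eqref{bounds}.

At the grid times, \eqref{Y} is equivalent in law to
\[
Z_{t_{j+1}}=\rho_j^\parallel Z_{t_j}+\delta\sqrt N\,\hat\sigma_j^\parallel z_j,\qquad
Y^\perp_{t_{j+1}}=\rho_j^\perp Y^\perp_{t_j}-\delta\,\hat\sigma_j^\perp w_j',
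\]
with independent standard Gaussian innovations and deterministic coefficients
\[
\hat\sigma_j^\parallel=2\sqrt{\mathsf v(r(t_j))}+O(\delta),\qquad\hat\sigma_j^\perp=2\sqrt{\mathsf n(r(t_j))}+O(\delta).
\]
We take $w_j'$ from Lemma \ref{haar}. We construct $(z_j)$ from $(\omega_j)$ and an auxiliary independent variable, so that $X_0$, $(z_j)$ and $(w_j')$ are independent. Between grid times, $Y$ is sampled from its conditional law.

\emph{Step 1: the correlation.} We use the following theorem of Sakhanenko \cite{Sak}. Let $D_i$ be independent centered real variables with $\lambda\E[|D_i|^3e^{\lambda|D_i|}]\le\E D_i^2$ for some $\lambda>0$. On an extension of the probability space there are independent standard Gaussian variables $z_i$ such that, with an absolute constant $c$,
\[
\E\exp\Big(c\lambda\max_{j\le n}\Big|\sum_{i<j}\big(D_i-\|D_i\|_2\,z_i\big)\Big|\Big)\le1+\lambda\Big(\sum_{i<n}\E D_i^2\Big)^{1/2}.
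\]
The variables $\bar\xi_j=-\bar g_ja_j$ are independent and centered. Truncate and center them as in Lemma \ref{bern}, with $K=CB$, $\varsigma=d$ and $u$ a large multiple of $L$. W.o.p.\ this changes their partial sums by $O(B)$. By \eqref{means} and $\|\bar\xi_j\|_4\le C$, the new standard deviations are $\sigma_j^\parallel=\hat\sigma_j^\parallel+O(N^{-1/2})\ge c$. Expanding the exponential and using \eqref{berncond}, we see that Sakhanenko's condition holds with $\lambda=c/(BL^{d-1})$. Hence w.o.p.
\[
\max_{j\le n}\Big|\sum_{i<j}(\bar\xi_i-\sigma_i^\parallel z_i)\Big|\le CBL^d=CH\sqrt L.
\]
Summation by parts and \eqref{damp} give the same bound for the damped sums.

The damped sums of $(\sigma_i^\parallel-\hat\sigma_i^\parallel)z_i$ are Gaussian with bounded variance, so they are w.o.p.\ $O(\sqrt L)$. Those of $\xi_i-\bar\xi_i$ are w.o.p.\ $O(H\sqrt L)$, by \eqref{dampbound} with $\kappa=C\eta$. Multiply \eqref{mrec} by $\sqrt N$ and subtract the recursion for $Z$. By Lemma \ref{confine},
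\begin{equation}\label{step1}
\max_{j\le n}|\tilde m_j-Z_{t_j}|\le C\delta\sqrt N\,H\sqrt L+C\eta\max_{j\le n}|\tilde m_j|\le C\eta\big(\sqrt L+|\tilde m_0|\big).
\end{equation}
This holds w.o.p.\ from any initial point with $\Delta_0=O(\eta)$. Since $|\tilde m_0|\le C\sqrt L$ w.o.p., the second bound in \eqref{bounds} follows.

\emph{Step 2: the orthogonal component.} Let $E_j=X_j^\perp-Y_{t_j}^\perp$. Then $E_0=0$, and by \eqref{perp},
\begin{equation}\label{Erec}
E_{j+1}=\rho_j^\perp E_j+\underbrace{(1-\zeta_j-\rho_j^\perp)X_j^\perp}_{\rm I}-\underbrace{\delta(g_j-\bar g_j)w_j}_{\rm II}-\underbrace{\delta(\bar g_jw_j-\sigma_j^\perp w_j')}_{\rm III}+\underbrace{\delta(\hat\sigma_j^\perp-\sigma_j^\perp)w_j'}_{\rm IV}.
\end{equation}
We show that the damped sums of each term are w.o.p.\ $O(\eta)$.

For I, \eqref{means} shows that $1-\zeta_j-\rho_j^\perp$ has conditional mean $O(\delta\eta)$, which contributes $O(\eta)$. The centered part contributes $O(\sqrt{L/N})$ by \eqref{dampbound}.

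For II, fix $j$ and put $c_i=\Pi_{ij}(g_i-\bar g_i)$. By \eqref{moments}, and \eqref{dampbound} with $\kappa=C\eta^2$, w.o.p.
\[
\sum_{i<j}c_i^2\le CN\eta^2+C\big(\eta^2\sqrt{NL}+H^2\big)\le CH^2.
\]
If all the $\omega_i$ are revealed at the start, then $c_i$ is known before $w_i$ is drawn. For a unit vector $e\perp x^*$, the exponential martingale therefore gives
\begin{equation}\label{selfnorm}
\Pp\Big(\Big|\sum_{i<j}c_i\ip e{w_i}\Big|>x,\ \sum_{i<j}c_i^2\le CH^2\Big)\le2e^{-cx^2/H^2}.
\end{equation}
A union bound over a $\frac12$-net of at most $5^N$ directions gives $\|\sum c_iw_i\|\le CH\sqrt N$ w.o.p., and $\delta H\sqrt N=c_\delta\eta$.

For III, Lemma \ref{haar} shows that the partial sums within each block have norm at most $C\delta H\sqrt N$ w.o.p. We sum by parts in each block using \eqref{damp}. The resulting bounds decay geometrically from block to block, so their total is $O(\eta)$.

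For IV, $\hat\sigma_j^\perp-\sigma_j^\perp=O(N^{-1/2})$. Each damped sum is thus Gaussian with variance $O(N^{-2})$ per coordinate, and has norm $O(N^{-1/2})$ w.o.p.

Hence $\max_{j\le n}\|E_j\|\le C\eta$. Together with Step 1 and $L\le N$, this proves the first bound in \eqref{bounds}.
\end{proof}

\subsection{Proofs of Theorem \ref{lower} and Corollary \ref{life}}

\begin{lemma}\label{jump}
Suppose that the order $d$ is attained. Uniformly for $(m,r)$ in a compact subset of $\R\times(0,\infty)$, and for all large $u$,
\[
\Pp\big(|g(m,r;\omega)|\ge cu^{2d-1},\ |a|\ge u\big)\ge e^{-Cu^2}.
\]
\end{lemma}

\begin{proof}
Put $s=ma+rb$. The Gaussian pair $(a,s)$ is uniformly nondegenerate. Let $K$ be a large constant, and restrict to $a\in[u,u+1]$, where $|f(a)|\le Cu^d$.

Under (G1), $f'$ has constant sign far out on the relevant half-line, so $|f(s)|\ge c|s|^d$ there. Require that $s$ lie on this half-line with $|s|\in[Ku,Ku+1]$, and that $|\epsilon|\le K$. Under (G2), require that $s$ lie in a fixed bounded interval on which $|f'|\ge c$, and that $\epsilon\ge Ku$. In both cases the event has probability at least $e^{-Cu^2}$, and $|g|\ge cu^{2d-1}$ on it.
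\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Call step $j$ \emph{large} if $|g_j|\ge cu^{2d-1}$, $|a_j|\ge u$ and $\chi_j\ge N/2$. At a large step,
\begin{equation}\label{large}
\|X_{j+1}-X_j\|\ge\frac{cu^{2d-1}}{\sqrt N},\qquad|\tilde m_{j+1}-\tilde m_j|\ge\frac{cu^{2d}}{\sqrt N}.
\end{equation}
As long as $\Delta_j\le\frac12\inf q$, each step is large with conditional probability at least $\frac12e^{-Cu^2}$, by Lemma \ref{jump}. For small $c_1$, Theorem \ref{main} shows that this condition on $\Delta_j$ holds for all $j\le n$ with probability tending to one. Take $u^2=(\log n)/(2C)$. Since $(1-\frac12n^{-1/2})^n\to0$, some step $j<n$ is large with probability tending to one.

On the other hand, since $\log n\le N$, Gaussian tail bounds show that with probability tending to one,
\[
\max_{j<n}\|Y_{t_{j+1}}-Y_{t_j}\|\le\frac C{\sqrt N},\qquad\max_{j<n}|Z_{t_{j+1}}-Z_{t_j}|\le C\sqrt{\frac{\log n}N}.
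\]
These quantities are of smaller order than those in \eqref{large}. Each of the two events concerns only one of the two processes, so both occur with probability tending to one under any coupling. The triangle inequality at the two ends of a large step completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{life}}]
(i) Sufficiency is Theorem \ref{main} with $L=\log(nN)$. If a condition fails, then along a subsequence $\log n\ge cN^{1/(2d-1)}$, or $\log n\ge cN^{1/(2d)}$. Theorem \ref{lower}, applied to a smaller $n$ if necessary, bounds the corresponding error away from zero.

(ii) The lower bound is the last estimate in \eqref{bounds}, with $L$ a small multiple of $N^{1/(2d-1)}$. For the upper bound, take $u=KN^{1/(4d-2)}$ in \eqref{large}. Before time $\tau$ the iterates stay in a bounded set, and for large $K$ a large step exceeds its diameter. Hence $\tau$ is dominated by a geometric variable with mean $2\exp(CK^2N^{1/(2d-1)})$.

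(iii) If $j_N\le N^3$, apply Theorem \ref{main}, and note that $Z_{t+\cdot}$ converges in law to the stationary process as $t\to\infty$. Suppose that $j_N>N^3$. By (ii), for small $c_2$, at step $j_N-2N^2$ we have $|m|+|r^2-q_*|\le\varepsilon_0$ with probability tending to one. Restart the chain there, and apply Lemma \ref{confine} with $q\equiv q_*$ and $L=4\log N$. At step $j_N-N^2$ we then have $|m|+|r^2-q_*|=O(\eta)$. Restart once more, for $2N^2$ steps. By \eqref{step1}, $\tilde m$ is within $C\eta^2\sqrt N\to0$ of an OU process with constant coefficients. Its initial value is $O(L^{d-1/2})$, and by step $j_N$ this has been multiplied by $e^{-cN}$.
\end{proof}

\subsection{Proof of Theorem \ref{bbp}}

We use the coupling of Theorem \ref{main} with $B=1$ and $L=4\log N$. Now $\rho_j^\parallel=\rho_j^\perp=\rho:=e^{-2\gamma(r_*)\delta}$, and $1-\rho\sim\alpha N/n$. The bound $\|E_j\|\le C\eta$ is not enough to compare spectra. We also need the errors at distant times to be nearly orthogonal.

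\begin{lemma}\label{op}
The operator norm of $\frac Nn\sum_{j<n}E_jE_j^T$ tends to zero in probability.
\end{lemma}

\begin{proof}
Fix $i$, and let $i_0\ge i$ be the next start of a block. By Lemma \ref{haar}, $E_i$ is $\mathcal F_{i_0}$-measurable. Write $E_i=\|E_i\|e$ with an $\mathcal F_{i_0}$-measurable unit vector $e\perp x^*$. For $l\ge i_0$, put $x_l=\ip e{X_l^\perp}$. By \eqref{perp},
\[
x_{l+1}=\rho x_l+(1-\zeta_l-\rho)x_l-\delta g_l\ip e{w_l}.
\]
Since $|x_l|\le C$, the damped sums of the second term are w.o.p.\ $O(\eta)$, as for term I above. The third term is conditionally centered, and its damped sums are $O(\eta)$ by \eqref{dampbound}. Let $i_1$ be the first start of a block after $i_0+NL^2$. Since $\rho^{NL^2}\le e^{-cL^2}$, w.o.p.\ $|x_l|\le C\eta$ for $i_1\le l\le n$.

Now take the inner product of \eqref{Erec} with $e$, and solve from time $i_1$. Term I carries the factor $x_l$, so its damped sums are $O(\eta^2)$. Terms II and III contribute $O(\delta H\sqrt L)=O(\eta^2)$, by \eqref{selfnorm} and Lemma \ref{haar} applied conditionally on $\mathcal F_{i_0}$ in the single direction $e$. Term IV contributes $O(\sqrt L/N)$. The initial term $\rho^{j-i_1}\ip e{E_{i_1}}$ is negligible for $j\ge i_1+NL^2$.

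Thus w.o.p.\ $|\ip{E_i}{E_j}|\le C\eta^3$ whenever $|i-j|\ge3NL^2$, and $|\ip{E_i}{E_j}|\le C\eta^2$ for all other pairs. The squared Frobenius norm of the matrix is therefore
\[
\frac{N^2}{n^2}\sum_{i,j<n}\ip{E_i}{E_j}^2\le CN^2\Big(\frac{NL^2}n\eta^4+\eta^6\Big)\le\frac{L^C}N.\qedhere
\]
\end{proof}

The law in the next lemma is known from the study of exponentially correlated samples; see \cite{PB}. We include a proof because we also need the extreme eigenvalues.

\begin{lemma}\label{bulk}
Let $(U_j)$ be vectors in $\R^N$ whose coordinates are independent centered Gaussian sequences with covariance $\rho^{|i-j|}$, and let $M_0=\frac1n\sum_{j<n}U_jU_j^T$. In probability, the empirical spectral distribution of $M_0$ converges to a law $\nu$, and its extreme eigenvalues converge to the endpoints of the support of $\nu$. These endpoints are $\lambda_\pm$, and $\lambda_->0$. The Cauchy transform $G(z)=\int(z-x)^{-1}\nu(\dd x)$ is the inverse of $\Upsilon:(0,G_+)\to(\lambda_+,\infty)$ and of $\Upsilon:(G_-,0)\to(-\infty,\lambda_-)$.
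\end{lemma}

\begin{proof}
The inverse of the matrix $(\rho^{|i-j|})_{i,j<n}$, multiplied by $1-\rho^2$, is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$. It lies between the matrices $(1-\rho)^2I+\rho\mathcal L$ in which $\mathcal L$ is the Neumann or the Dirichlet Laplacian of a path. Diagonalizing, we find that $M_0=\frac1N\sum_{l=1}^n\psi_l\,\mathsf g_l\mathsf g_l^T$, with independent $\mathsf g_l\sim\mathcal N(0,I_N)$ and
\[
\psi_l=\frac Nn\cdot\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2(\varphi_l/2)},\qquad\frac{(l-1)\pi}n\le\varphi_l\le\frac{l\pi}n.
\]
Put $\psi(x)=2\alpha/(\alpha^2+\pi^2x^2)$. For a fixed integer $K\ge2$, we have $\psi_l=\psi(l/N)+o(1)$ uniformly in $l\le KN$. Also $\psi_l\le CN^2/l^2$ for $l>N$.

Let $M_0^K$ be the part of the sum with $l\le KN$. The standard bound for the norm of a Gaussian matrix shows that, with probability tending to one,
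\[
\|M_0-M_0^K\|_{\rm op}\le C\Big(\frac1N\sum_{l>KN}\psi_l+\max_{l>KN}\psi_l\Big)\le\frac CK.
\]
The matrix $M_0^K$ is a Gaussian sample covariance matrix whose weights converge uniformly to a positive continuous profile. Its spectral distribution therefore converges to a compactly supported law $\nu_K$ whose Cauchy transform satisfies
\[
z=\frac1G+\int_0^K\frac{\psi(x)}{1-\psi(x)G}\,\dd x
\]
for large $|z|$ \cite{MP}. Moreover, its extreme eigenvalues converge to the endpoints of the support of $\nu_K$ \cite{BS98,Male}.

By Weyl's inequality, the quantile functions of the $\nu_K$ converge uniformly as $K\to\infty$. Their limit defines a compactly supported law $\nu$, for which the two convergence claims of the lemma hold. The supports of the $\nu_K$ are uniformly bounded, so for large $|z|$ we may pass to the limit and obtain
\[
z=\frac1G+\int_0^\infty\frac{2\alpha\,\dd x}{\alpha^2-2\alpha G+\pi^2x^2}=\Upsilon(G).
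\]

It remains to identify the endpoints. We have $\Upsilon'(G)<0$ exactly when $G^2(1-2G/\alpha)^{-3/2}<\alpha$. On each side of zero, the left side increases from $0$ to $\infty$ with $|G|$. This gives the two critical points, and shows that $\Upsilon'<0$ exactly on $(G_-,G_+)\setminus\{0\}$. Since $\Upsilon$ increases on $(-\infty,G_-)$ from the limit $0$, we have $\lambda_->0$.

Let $\lambda$ be the right endpoint of the support of $\nu$. By analyticity, $G=\Upsilon^{-1}$ to the right of $\max(\lambda,\lambda_+)$. If $\lambda<\lambda_+$, then $G$ is analytic at $\lambda_+$, where $\Upsilon^{-1}$ has infinite slope. If $\lambda>\lambda_+$, then $\Upsilon^{-1}$ continues $G$ analytically across $\lambda$ with real values on the real line, so $\nu$ has no mass near $\lambda$ by Stieltjes inversion. Both cases are impossible, so $\lambda=\lambda_+$. The same argument applies to the left endpoint.
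\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bbp}}]
Since $q_*\gamma(r_*)=c_\delta\mathsf n(r_*)$, the coordinates of $\sqrt N\,Y^\perp$ are stationary OU processes with variance $q_*$. Likewise,
\[
\tilde Z_t=Z_t+(\sqrt{1+\beta}-1)Z_0e^{-2\gamma(r_*)t}
\]
is stationary with variance $(1+\beta)q_*$, and is independent of $Y^\perp$. So the vectors
\[
U_j=q_*^{-1/2}\big(\sqrt N\,Y_{t_j}^\perp+(1+\beta)^{-1/2}\tilde Z_{t_j}x^*\big)
\]
satisfy the hypothesis of Lemma \ref{bulk}, and
\[
\sqrt{N/q_*}\,X_j-(I+\beta P)^{1/2}U_j=q_*^{-1/2}\big(\sqrt N\,E_j+(\tilde m_j-\tilde Z_{t_j})x^*\big).
\]
Theorem \ref{main} gives $\frac1n\sum_{j<n}(\tilde m_j-\tilde Z_{t_j})^2\to0$. By Lemma \ref{op}, the matrix with these differences as columns has operator norm $o(\sqrt n)$ in probability. Since $\|M_0\|_{\rm op}$ is bounded in probability,
\begin{equation}\label{transfer}
\|M-M_\beta\|_{\rm op}\to0,\qquad M_\beta:=(I+\beta P)^{1/2}M_0(I+\beta P)^{1/2}.
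\end{equation}
The matrix $M_\beta$ has the same spectrum as $M_0+\beta M_0^{1/2}PM_0^{1/2}$, a rank-one perturbation of $M_0$. This proves (i).

To locate the extreme eigenvalue we follow Benaych-Georges and Nadakuditi \cite{BN}, treating $\beta\in(-1,\infty)\setminus\{0\}$ as a free parameter. A number $z$ outside the spectrum of $M_0$ is an eigenvalue of $M_\beta$ if and only if
\[
\ip{x^*}{M_0(z-M_0)^{-1}x^*}=1/\beta.
\]
The left side is decreasing in $z$ on each side of the spectrum. The law of $M_0$ is orthogonally invariant, so for $z\notin[\lambda_-,\lambda_+]$ the left side converges in probability to
\[
zG(z)-1=G(z)\big(1-2G(z)/\alpha\big)^{-1/2}.
\]
The equation $G(1-2G/\alpha)^{-1/2}=1/\beta$ has the unique solution
\[
G_\beta=\frac\alpha{1+S},\qquad S=\operatorname{sgn}(\beta)\sqrt{1+\alpha^2\beta^2}.
\]
It lies in $(G_-,G_+)$ exactly when $\Upsilon'(G_\beta)<0$, that is, when $\alpha\beta^3G_\beta=\beta(S-1)>1$. This is equivalent to $\alpha^2\beta^4>1+2\beta$.

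The perturbation can only raise the largest eigenvalue when $\beta>0$, and only lower the smallest when $\beta<0$. The relevant extreme eigenvalue of $M_\beta$ therefore converges to
\[
\Lambda(\beta)=\begin{cases}\Upsilon(G_\beta)=\dfrac{(1+\beta)(1+S)}{\alpha\beta},&\beta S>1+\beta,\\[0.8em]\lambda_{\operatorname{sgn}\beta},&\beta S\le1+\beta.\end{cases}
\]
With \eqref{transfer}, this gives the limits of $\hat\lambda$. The function $\Lambda$ is positive and continuous. Using $\dd S/\dd\beta=(S^2-1)/(\beta S)$, we find that it is continuously differentiable, with
\begin{equation}\label{deriv}
(1+\beta)\frac{\Lambda'(\beta)}{\Lambda(\beta)}=\max\Big\{0,\ 1-\frac{1+\beta}{\beta S}\Big\}.
\end{equation}

Finally, we compute the overlap. Suppose that $\beta>0$, and take $|t|$ small. By \eqref{transfer}, the largest eigenvalue of $(I-tP)^{-1/2}M(I-tP)^{-1/2}$ converges to $\Lambda(\beta_t)$, where $1+\beta_t=(1+\beta)/(1-t)$. This eigenvalue equals
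\[
\max_{\|x\|=1}\frac{\ip x{Mx}}{1-t\ip x{x^*}^2}\ \ge\ \frac{\hat\lambda}{1-t\ip{\hat x}{x^*}^2}.
\]
Hence $t\ip{\hat x}{x^*}^2\le1-\Lambda(\beta)/\Lambda(\beta_t)+o(1)$ in probability. Divide by $t$, and let $t\to0$ from each side. It follows that $\ip{\hat x}{x^*}^2$ converges to the quantity in \eqref{deriv}. For $\beta<0$, the same argument applies to the smallest eigenvalue with the inequalities reversed. Since $\beta S=|\beta|\sqrt{1+\alpha^2\beta^2}$, this proves (ii) and (iii).
\end{proof}

\end{document}
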